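\documentclass[prb,twocolumn]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short derivation of transport statistics for unitary chaotic cavities with one
non-ideal lead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the random matrix model of a chaotic cavity with broken time-reversal symmetry,
one ideal lead, and one lead with tunneling probabilities $0<\Gamma_i\le1$. The non-ideal
lead is taken to have no more channels than the ideal one. Rodr\'iguez-P\'erez, Marino,
Novaes and Vivo expanded the density of reflection eigenvalues, and the averages of Schur
polynomials, to all orders in $1-\Gamma_i$. We prove both expansions from the Cauchy
identity and one orthogonality relation, without a Jacobian or a Selberg integral. The
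same relation, applied to the ideal lead, replaces their sums of Littlewood-Richardson
coefficients by products. Their second-order formulas for the conductance, its variance
and the shot-noise then follow by a short hand calculation, which we give in full.
\end{abstract}

\maketitle

\section{Introduction}

Phase-coherent transport through a cavity with chaotic classical dynamics depends, in its
statistics, on little more than the symmetries of the system and its coupling to the
leads. Random matrix theory captures this by drawing the scattering matrix from an
ensemble of unitary matrices.\cite{beenakker,review} We deal throughout with broken
time-reversal symmetry ($\beta=2$).

Let the two leads carry $N_1\le N_2$ channels, put $N=N_1+N_2$, and write
$S=\left(\begin{smallmatrix} r&t'\\ t&r'\end{smallmatrix}\right)$, where $r$ is
$N_1\times N_1$. The reflection eigenvalues $R=(R_1,\ldots,R_{N_1})$ are the eigenvalues of
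$rr^\dagger$. In dimensionless units the conductance and the shot-noise are
\be G=\sum_i(1-R_i),\qquad p=\sum_iR_i(1-R_i).\ee

With ideal leads $S$ is Haar distributed in $U(N)$, and we denote averages by
$\langle\cdot\rangle_0$. The joint probability density (jpd) of $R$ is then the classical
Jacobi one,\cite{baranger,jalabert,forrester}
\be\label{jacobi} P^{(0)}(R)=Z'\prod_{i<j}(R_i-R_j)^2\prod_i(1-R_i)^{N_2-N_1},\ee
where $1/Z'=\prod_{i=1}^{N_1}i!(N_1-i)!(N_2-i)!/(N-i)!$. Exact transport moments have been
extracted from it by means of Selberg integrals.\cite{savin,novaes,kss} We shall determine
the non-ideal jpd relative to $P^{(0)}$, and no step of the argument uses the explicit
form \eqref{jacobi}.

Now place barriers in the first lead, with opacities $\gamma_i=1-\Gamma_i\in[0,1)$, and let
$\gamma={\rm diag}(\gamma_1,\ldots,\gamma_{N_1})$. The model is defined by the Poisson
kernel\cite{brouwer} with mean scattering matrix $\bar S=\sqrt\gamma\oplus0$. Its averages
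are
\be\label{model}\langle f\rangle_\gamma=\frac{\langle fW\rangle_0}{\langle W\rangle_0},\ee
with the weight
\be\label{weight} W=|\det(1-\bar SS)|^{-2N}=|\det(1-\sqrt\gamma\,r)|^{-2N}.\ee
For many channels this model can be treated diagrammatically.\cite{BB} For finite $N$,
Vidal and Kanzieper\cite{VK} expressed the jpd through a determinant of hypergeometric
functions. Rodr\'iguez-P\'erez, Marino, Novaes and Vivo\cite{RMNV} turned that determinant
into a series of Schur polynomials, Eq.~\eqref{jpd} below. With the Kaneko-Kadell
integral\cite{kaneko,kadell} and Littlewood-Richardson coefficients they obtained the
average of every Schur polynomial, Eq.~\eqref{schuravg}. From these two main results they
drew the explicit formulas \eqref{first}, \eqref{mean}, \eqref{var} and \eqref{noise}.

Parts of this route can already be shortened. Jarosz, Vidal and Kanzieper\cite{JVK} reach
the series directly. They start from the density of the block $r$, pass to singular values,
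and evaluate the angular integral by a Cauchy expansion (see also
Ref.~\onlinecite{orlov}). Fyodorov and Khoruzhenko\cite{FK} compute the required ideal
Schur average by integration over the unitary group. The Littlewood-Richardson sums remain.
Bento and Novaes\cite{BN} found a semiclassical series free of them for equal barriers, and
checked it against Ref.~\onlinecite{RMNV} in low orders.

Our purpose is to prove all six formulas, for every $N_1\le N_2$, from the single relation
\eqref{key}. The Cauchy expansion in Section~II is that of Ref.~\onlinecite{JVK}, and
\eqref{key} is a matrix-element form of the orthogonality relations in
Ref.~\onlinecite{FK}. The economy lies in what is done with them. First, the density of $r$
and the Jacobian are never needed. Second, the ideal Schur average requires no integration,
because it just expresses that the total probability is one. Third, if observables are
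measured from the \emph{ideal} lead, the average of a product of two Schur polynomials
reduces to the mean square of one matrix element. This gives the product formula
\eqref{product}, and Littlewood-Richardson coefficients drop out of all explicit
calculations.

\section{Expansion in the opacity}

We use the following textbook facts.\cite{macdonald,FH} For each partition $\lambda$ with
$\ell(\lambda)\le n$ parts there is a polynomial representation $\rho_\lambda$ of the
$n\times n$ matrices, with $\rho_\lambda(X^\dagger)=\rho_\lambda(X)^\dagger$, whose trace is
the Schur polynomial $s_\lambda(X)$ of the eigenvalues of $X$. On $U(n)$ these
representations are irreducible and mutually inequivalent. Their dimensions are
\be\label{dim} d_\lambda(n)=\prod_{1\le i<j\le n}\frac{\lambda_i-\lambda_j+j-i}{j-i}
=\frac{\chi_\lambda(1)[n]_\lambda}{|\lambda|!}.\ee
Here $|\lambda|=\sum_i\lambda_i$, $[n]_\lambda=\prod_i(n+\lambda_i-i)!/(n-i)!$, and
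$\chi_\lambda(1)$ is the dimension of the corresponding representation of the permutation
group. For $n\le N$ the Cauchy identity reads
\be\label{cauchy}\det(1-X)^{-N}=\sum_{\ell(\lambda)\le n}d_\lambda(N)s_\lambda(X).\ee
It converges absolutely and uniformly for $\|X\|\le q<1$, since there
$|s_\lambda(X)|\le s_\lambda(q,\ldots,q)$. This justifies the termwise averages below.

Let $\E$ be the average over independent Haar matrices $u,v\in U(n)$. By Schur
orthogonality, the entries of all the $\rho_\lambda(u)$ are mutually orthogonal, with mean
square $1/d_\lambda(n)$. Fix $X$ and write
$\rho_\lambda(uXv)_{ab}=\sum_{ij}\rho_\lambda(u)_{ai}\rho_\lambda(X)_{ij}\rho_\lambda(v)_{jb}$.
Since $\sum_{ij}|\rho_\lambda(X)_{ij}|^2=s_\lambda(XX^\dagger)$, we get
\be\label{key}\E\,\rho_\lambda(uXv)_{ab}\,\rho_\kappa(uXv)_{a'b'}^*
=\delta_{\lambda\kappa}\delta_{aa'}\delta_{bb'}\frac{s_\lambda(XX^\dagger)}{d_\lambda(n)^2}.\ee

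Take $\|X\|\le1$ and a diagonal matrix $g$ with entries in $[0,1)$. By \eqref{cauchy},
$\det(1-\sqrt g\,uXv)^{-N}$ is a linear combination of the orthogonal functions
$\rho_\lambda(uXv)_{ab}$, with coefficients $d_\lambda(N)\rho_\lambda(\sqrt g)_{ba}$.
Adding their mean squares gives
\begin{multline}\label{parseval}\E\,|\det(1-\sqrt g\,uXv)|^{-2N}\\
=\sum_{\ell(\lambda)\le n}\frac{d_\lambda(N)^2}{d_\lambda(n)^2}\,
s_\lambda(g)s_\lambda(XX^\dagger).\end{multline}

We apply this twice. The choice $n=N$, $X=1$, $g=\gamma\oplus0$ gives the denominator of
\eqref{model},
\be\label{norm}\langle W\rangle_0=\sum_\lambda d_\lambda(N)s_\lambda(\gamma)
=\det(1-\gamma)^{-N}.\ee
Here and below $\lambda$ runs over partitions with at most $N_1$ parts, including the empty
one. For the numerator, let $f(R)$ be bounded and symmetric. The substitution
$S\to(u\oplus1)S(v\oplus1)$ preserves both the Haar measure and $R$, and sends $r$ to $urv$.
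We may therefore replace $W$ by \eqref{parseval} with $n=N_1$, $X=r$, $g=\gamma$:
\be\label{numer}\langle fW\rangle_0=\sum_\lambda\frac{d_\lambda(N)^2}{d_\lambda(N_1)^2}\,
s_\lambda(\gamma)\,\langle f\,s_\lambda(R)\rangle_0.\ee
Dividing by \eqref{norm} and using \eqref{dim}, we have proved the first main result,
\be\label{jpd}\boxed{\frac{P^{(\gamma)}(R)}{P^{(0)}(R)}={\det}^N(1-\gamma)
\sum_\lambda\frac{[N]_\lambda^2}{[N_1]_\lambda^2}\,s_\lambda(\gamma)s_\lambda(R).}\ee
The series converges uniformly in $R$ whenever all $\gamma_i<1$. (In
Ref.~\onlinecite{RMNV} the constant $Z'$ stands on the right-hand side, because the ideal
density is left unnormalized there.)

\section{Averages of observables}

At $f=1$, Eqs.~\eqref{norm} and \eqref{numer} are two expansions of the same function of
$\gamma$. The homogeneous polynomials $s_\lambda(\gamma)$ are linearly independent, so the
coefficients agree:
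\be\label{ideal}\langle s_\lambda(R)\rangle_0=\frac{d_\lambda(N_1)^2}{d_\lambda(N)}
=\frac{[N_1]_\lambda^2\,\chi_\lambda(1)}{[N]_\lambda\,|\lambda|!}.\ee
Now take $f=s_\mu(R)$ in \eqref{numer}. The Littlewood-Richardson coefficients are defined
by $s_\lambda s_\mu=\sum_\nu C^\nu_{\lambda\mu}s_\nu$, so \eqref{ideal} yields the second
main result,
\be\label{schuravg}\boxed{\begin{aligned}
\langle s_\mu(R)\rangle_\gamma&={\det}^N(1-\gamma)\sum_\lambda D_{\mu\lambda}s_\lambda(\gamma),\\
D_{\mu\lambda}&=\frac{[N]_\lambda^2}{[N_1]_\lambda^2}\sum_{\ell(\nu)\le N_1}
C^\nu_{\lambda\mu}\frac{[N_1]_\nu^2\,\chi_\nu(1)}{[N]_\nu\,|\nu|!}.\end{aligned}}\ee

For explicit calculations a different basis is more convenient. Let $R'$ be the $N_2$
eigenvalues of $r'r'^\dagger$. As $r^\dagger r=1-t^\dagger t$ and
$r'r'^\dagger=1-tt^\dagger$, the list $R'$ consists of $R$ and $N_2-N_1$ ones. The power sums
of $R$ and $R'$ thus differ by constants, and the $s_\mu(R')$ with $\ell(\mu)\le N_2$ span
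all symmetric polynomials in $R$. According to \eqref{numer}, we need
$\langle s_\lambda(R)s_\mu(R')\rangle_0$.

We use one more textbook fact.\cite{FH} For each column of the Young diagram of $\lambda$,
of height $k$, take the upper-left $k\times k$ minor of $X$, and let $\Delta_\lambda(X)$ be
the product of these minors. Then $\Delta_\lambda(X)$ is a diagonal entry of
$\rho_\lambda(X)$ in a suitable orthonormal basis. It belongs to the highest weight vector,
which is the tensor product over the columns of $e_1\wedge\cdots\wedge e_k$. Hence
\eqref{key} contains the classical formula\cite{FKo}
\be\label{minors}\E\,|\Delta_\lambda(uXv)|^2=s_\lambda(XX^\dagger)/d_\lambda(n)^2.\ee
The product $\tilde\Delta_\lambda$ of lower-right minors obeys the same formula, because
reversing the order of the basis can be absorbed in $u$ and $v$. The Haar-preserving map
$S\to(u\oplus u')S(v\oplus v')$ rotates $r$ and $r'$ independently. Therefore
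\be\label{twominors}\frac{\langle s_\lambda(R)s_\mu(R')\rangle_0}
{d_\lambda(N_1)^2d_\mu(N_2)^2}
=\big\langle|\Delta_\lambda(r)\tilde\Delta_\mu(r')|^2\big\rangle_0.\ee

In any unitary matrix $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ with
square diagonal blocks,
\[|\det A|^2=\det(1-C^\dagger C)=\det(1-CC^\dagger)=|\det D|^2.\]
So each lower-right minor of size $k$ in \eqref{twominors} can be exchanged for the
upper-left minor of $S$ of size $N-k$. The right-hand side becomes
$\langle|\Delta_\Lambda(S)|^2\rangle_0$, where $\Lambda$ has the columns of $\lambda$
together with one column of height $N-k$ for each column of $\mu$ of height $k$. Its $N$
rows are
\[\Lambda=(\mu_1+\lambda_1,\ldots,\mu_1+\lambda_{N_1},\,\mu_1-\mu_{N_2},\ldots,\mu_1-\mu_1).\]
This is the mean square of a single entry of $\rho_\Lambda(S)$, which is $1/d_\Lambda(N)$.
Thus
\be\label{pair}\langle s_\lambda(R)s_\mu(R')\rangle_0
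=\frac{d_\lambda(N_1)^2d_\mu(N_2)^2}{d_\Lambda(N)}.\ee
Written as an integral against \eqref{jacobi}, this is a special case of a known
formula, due to Hua\cite{hua} for $N_1=N_2$ and to Alba, Fateev, Litvinov and
Tarnopolsky\cite{AFLT} in general (see Ref.~\onlinecite{ARW}).

To simplify \eqref{pair}, sort the pairs of rows in \eqref{dim} into those among the first
$N_1$, those among the last $N_2$, and mixed pairs. With $h_{ij}=N+1-i-j\ge1$ this gives
\[d_\Lambda(N)=d_\lambda(N_1)d_\mu(N_2)\prod_{i=1}^{N_1}\prod_{j=1}^{N_2}
\frac{h_{ij}+\lambda_i+\mu_j}{h_{ij}}.\]
For empty $\mu$ this expresses $d_\lambda(N)$, and exchanging the two leads expresses
$d_\mu(N)$. Consequently
\be\label{w} w_{\lambda\mu}\equiv\frac{d_\lambda(N)d_\mu(N)}{d_\Lambda(N)}
=\prod_{i=1}^{\ell(\lambda)}\prod_{j=1}^{\ell(\mu)}
\frac{(h_{ij}+\lambda_i)(h_{ij}+\mu_j)}{h_{ij}(h_{ij}+\lambda_i+\mu_j)}.\ee
Inserting \eqref{pair} in \eqref{numer}, we find that the moments
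$M_\mu=\langle s_\mu(R')\rangle_\gamma$, for $\ell(\mu)\le N_2$, are
\be\label{product}\boxed{M_\mu=\frac{d_\mu(N_2)^2}{d_\mu(N)}\,{\det}^N(1-\gamma)
\sum_\lambda w_{\lambda\mu}d_\lambda(N)s_\lambda(\gamma).}\ee
The coefficients in the sum involve the channel numbers only through their total $N$.

\section{The first order}

From now on $\tau=\Tr\gamma$ and $\sigma=\Tr\gamma^2$. Expansions are in $\gamma$ at fixed
$N_1$ and $N_2$.

Since ${\det}^N(1-\gamma)=1-N\tau+O(\gamma^2)$ and $s_1(R)=N_1-G$, the ratio \eqref{jpd}
equals $1+\tau[N^2(N_1-G)/N_1^2-N]+O(\gamma^2)$, uniformly in $R$. Multiplying by $G^k$ and
averaging, we obtain for every moment of the conductance
\begin{multline}\label{first}\langle G^k\rangle_\gamma-\langle G^k\rangle_0\\
=\frac{N\tau}{N_1}\left[N_2\langle G^k\rangle_0-\frac{N}{N_1}\langle G^{k+1}\rangle_0\right]
+O(\gamma^2).\end{multline}

\section{Mean and variance of conductance to second order}

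Label the partitions $(2)$ and $(1,1)$ by $+$ and $-$, and let $\simeq$ mean equality up to
$O(\gamma^3)$. We have $s_\pm(\gamma)=(\tau^2\pm\sigma)/2$ and $d_\pm(N)=N(N\pm1)/2$. The
numbers $\epsilon_{\lambda\mu}=w_{\lambda\mu}-1=\epsilon_{\mu\lambda}$ are read off from
\eqref{w}:
\begin{align*}
\epsilon_{1,1}&=\frac1{N^2-1},&\epsilon_{1,\pm}&=\frac2{(N\mp1)(N\pm2)},\\
\epsilon_{+,-}&=\frac4{N^2-4},&\epsilon_{\pm,\pm}&=\frac4{(N\mp1)(N\pm3)}.
\end{align*}
Substitute $w=1+\epsilon$ in \eqref{product}. The part containing $1$ is summed by
\eqref{norm}. The remainder starts at first order, so it suffices there to put
${\det}^N(1-\gamma)=1-N\tau+O(\gamma^2)$ and $\tau^2=s_+(\gamma)+s_-(\gamma)$. For nonempty
$\mu$ this leaves
\begin{multline*}\frac{d_\mu(N)M_\mu}{d_\mu(N_2)^2}\simeq1+N\epsilon_{1,\mu}\Big[\tau\\
+\sum_\pm\Big(\frac{(N\pm1)\epsilon_{\pm,\mu}}{2\epsilon_{1,\mu}}-N\Big)s_\pm(\gamma)\Big].
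\end{multline*}
For $|\mu|\le2$, each expression in parentheses is one of
\begin{align*}\frac{(N\pm1)^2}{N\pm2}-N&=\frac1{N\pm2},\\
\frac{(N\pm1)(N\pm2)}{N\pm3}-N&=\frac2{N\pm3},\end{align*}
the second occurring when $\mu=\pm$. Hence
\begin{align}
M_1&\simeq\frac{N_2^2}{N}+\frac{N_2^2}{N^2-1}
\Big[\tau+\frac{s_+(\gamma)}{N+2}+\frac{s_-(\gamma)}{N-2}\Big],\label{M1}\\
M_\pm&\simeq\frac{N_2^2(N_2\pm1)^2}{2N(N\pm1)}+\frac{N_2^2(N_2\pm1)^2}{(N^2-1)(N\pm2)}
\nonumber\\
&\qquad\times\Big[\tau+\frac{2s_\pm(\gamma)}{N\pm3}+\frac{s_\mp(\gamma)}{N\mp2}\Big].
\label{Mpm}\end{align}
The terms with $s_-(\gamma)$ are absent if $N_1=1$, and $M_-=0$ if $N_2=1$.

It remains to put these three quantities over common denominators. The resulting formulas
hold as written for $N\ge4$. If $N\le3$ then $N_1=1$, and one sets $\sigma=\tau^2$,
$N=N_2+1$ and cancels common factors before giving $N_2$ its value. This is legitimate
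because, with $s_-(\gamma)=0$ and $(N_2-1)^2/(N-2)=N_2-1$, Eqs.~\eqref{M1} and \eqref{Mpm}
are regular and correct at $N_2=1,2$.

Since $G=N_2-s_1(R')$, the mean conductance is $N_2-M_1$, that is,
\be\label{mean}\langle G\rangle_\gamma\simeq\frac{N_1N_2}{N}-\frac{N_2^2\,\tau}{N^2-1}
+\frac{N_2^2(2\sigma-N\tau^2)}{(N^2-1)(N^2-4)}.\ee

The variance is $M_++M_--M_1^2$, because $s_1^2=s_++s_-$. Put
\[K=\frac{N_2^2}{(N^2-1)(N^2-4)(N^2-9)},\qquad c=N_2^2+1.\]
The second-order part of $M_1$ is $K(N^2-9)(N\tau^2-2\sigma)$, and that of $M_\pm$ is
\begin{multline}\label{second}\tfrac12K(c\pm2N_2)\big[(3N^2\mp10N+3)\tau^2\\
\pm(N^2\mp10N+21)\sigma\big].\end{multline}
Therefore
\begin{align*}
M_++M_-&\simeq\frac{N_2^2(Nc-2N_2)}{N(N^2-1)}+\frac{2N_2^2(Nc-4N_2)\tau}{(N^2-1)(N^2-4)}\\
&\quad+K[3c(N^2+1)-20NN_2]\tau^2\\
&\quad+K[2N_2(N^2+21)-10Nc]\sigma,\\
M_1^2&\simeq\frac{N_2^4}{N^2}+\frac{2N_2^4\,\tau}{N(N^2-1)}\\
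&\quad+KN_2^2(N^2-9)\Big[\frac{3(N^2-2)}{N^2-1}\tau^2-\frac{4\sigma}{N}\Big].
\end{align*}
On subtracting, the numerators at orders zero and one are the squares $(N-N_2)^2$ and
$(N-2N_2)^2$. We arrive at
\begin{align}\label{var}{\rm var}_\gamma(G)&\simeq\frac{N_1^2N_2^2}{N^2(N^2-1)}
+\frac{2N_2^2(N_1-N_2)^2\tau}{N(N^2-1)(N^2-4)}\nonumber\\
&\quad+K\Big[\frac{A_1\tau^2}{N^2-1}+\frac{2B_1\sigma}{N}\Big],\end{align}
where
\begin{align*}
A_1&=3N^4-20N_2N^3+33N_2^2N^2+20N_2N-57N_2^2-3\\
&=(N_1-2N_2)(3N_1-8N_2)N^2+20N_1N_2-37N_2^2-3,\\
B_1&=N_2N^3-3N_2^2N^2-5N^2+21N_2N-18N_2^2\\
&=(N_1-2N_2)(N_2N^2+N_2-5N_1).
\end{align*}
The second form of each coefficient is the one given in Ref.~\onlinecite{RMNV}.

\section{Mean shot-noise to second order}

Eigenvalues equal to one do not contribute to the noise, so
$p=s_1(R')-s_+(R')+s_-(R')$ and $\langle p\rangle_\gamma=M_1-(M_+-M_-)$. From \eqref{Mpm}
and \eqref{second},
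\begin{align*}
M_+-M_-&\simeq\frac{N_2^2(2NN_2-c)}{N(N^2-1)}+\frac{4N_2^2(NN_2-c)\tau}{(N^2-1)(N^2-4)}\\
&\quad+K[6N_2(N^2+1)-10Nc]\tau^2\\
&\quad+K[c(N^2+21)-20NN_2]\sigma.
\end{align*}
Subtracting this from \eqref{M1} produces the same two squares as before, and
\begin{align}\label{noise}\langle p\rangle_\gamma&\simeq\frac{N_1^2N_2^2}{N(N^2-1)}
+\frac{N_2^2(N_1-N_2)^2\tau}{(N^2-1)(N^2-4)}\nonumber\\
&\quad+K(A_2\tau^2-B_2\sigma),\end{align}
with
\begin{align*}
A_2&=N(N^2-9)-6N_2(N^2+1)+10Nc\\
&=N(N_1^2-4N_1N_2+5N_2^2)+N_1-5N_2,\\
B_2&=2(N^2-9)+c(N^2+21)-20NN_2\\
&=N^2N_2^2+3N_1^2-14N_1N_2+4N_2^2+3.
\end{align*}
These again coincide with the coefficients of Ref.~\onlinecite{RMNV}.

\section{Conclusion}

For $\beta=2$ and one non-ideal lead, the perturbation theory of Ref.~\onlinecite{RMNV}
rests on the orthogonality of the entries of $\rho_\lambda(uXv)$. Summing their mean squares
gives the jpd \eqref{jpd}, and its normalization gives the Schur averages \eqref{schuravg}.
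Keeping a single entry gives the product formula \eqref{product}, from which the
second-order results follow by elementary algebra.

The argument needs the weight \eqref{weight} to depend on only one reflection block, and
the ideal ensemble to be invariant under independent left and right rotations. It
therefore does not cover two non-ideal leads or the classes $\beta=1,4$.

\end{document}
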